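# How Far Delaunay Interpolation Is from the Best Possible Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omohundro showed that, for functions on $\mathbb{R}^k$ with bounded second derivatives, no triangulation of the samples has a smaller worst-case interpolation error than the Delaunay triangulation. We compare Delaunay interpolation with *all* learners, including nonlinear ones that also receive gradients. Suppose the Delaunay circumcenters lie in the convex hull of the samples. We prove that for $1\le p\le\infty$ the worst-case $L^p$ error of Delaunay interpolation on the hull is at most $K_{k,p}$ times that of any learner, and we find the best possible $K_{k,p}$. It equals $(k+1)/(1-2^{-k-1})$ for $p=1$ and is always less than $k+2$. The condition on circumcenters cannot simply be dropped, but a local form of the inequality holds for every sample set. Under the same condition, for $\lambda\ge3$, Delaunay interpolation is pointwise within a factor $\lambda$ of every learner outside a fraction at most $4k/\lambda$ of the hull.

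## Introduction

Linear interpolation over a triangulation is a simple way to learn a smooth function from examples. The main theorem of [Omohundro, 1989] says which triangulation to use: under a bound on the second derivative, the Delaunay triangulation minimizes the worst-case error at every point. However, a learner need not triangulate. It can, for instance, estimate slopes from nearby samples and continue them into a gap. In this report we determine exactly how much such freedom can gain in $L^p$.

Later optimality results also restrict the competitors. [Rajan, 1994] and [Chen and Xu, 2004] compare triangulations, and [Waldron, 1998] gives the sharp error on a simplex. [Opocher, 2026] proves pointwise optimality among linear rules that have nonnegative weights and reproduce affine functions.

Unrestricted learners are studied in the theory of optimal recovery. [Babenko, Borodachov and Skorokhodov, 2010] treat our class in the uniform norm, with values and gradients as data. [Borodachov, 2022] finds the pointwise optimal learner from such data on a single simplex. For arbitrary samples in a convex domain, [Krieg and Sonnleitner, 2020] express the optimal $L^p$ error on Sobolev classes through the distance to the samples. Their constants are unspecified, and they ask how these depend on the dimension.

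Our main result is the exact worst-case ratio between Delaunay interpolation and the best learner, for every $k$ and $p$, over sample sets whose hull contains the circumcenters. For $p=\infty$ the upper bound 2 needs only one bump function in the largest hole, and we regard it as known. For finite $p$ all the Delaunay balls contribute, and they may overlap heavily and have very different radii. The main new step, Lemma 6, is an integral inequality showing that no family of balls is worse than a single ball.

The next section fixes notation. We then state the main theorem and prove it through seven lemmas. The last section gives a comparison at individual points.

## Basic Concepts

Let $P\subset\mathbb{R}^k$ be a finite set not contained in a hyperplane. Let $H$ be its convex hull and $d(x)$ the distance from $x$ to $P$. An open ball $B(c,R)$ is *empty* if it contains no point of $P$. A *Delaunay triangulation* $D$ is a triangulation of $H$, with vertices in $P$, whose $k$-simplices have empty circumscribed balls. These are the *Delaunay balls*. If there are several such triangulations, any one may be used. We write $f_D$ for the piecewise-linear interpolant of $f$ over $D$.

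A *convex body* is a compact convex set $G$ with nonempty interior, and $|G|$ is its volume. Let $G_D$ be the part of $G$ covered by the simplices of $D$ whose circumcenters lie in $G$. It includes every point of $G\cap H$ whose distance from $\partial G$ is at least the circumradius of its simplex. We call $P$ *enclosing* if all the circumcenters lie in $H$, so that $H_D=H$. A simplex is not required to contain its own circumcenter.

The class $F_C$ consists of the differentiable functions on $\mathbb{R}^k$ with $2C$-Lipschitz gradient. Equivalently, $C|x|^2+f$ and $C|x|^2-f$ are both convex. Ratios of worst-case errors do not depend on $C$, so we work with $F=F_1$.

A *learner* $A$ assigns to each $f\in F$ a measurable function $Af$ that depends only on the values and gradients of $f$ on $P$. It is a *value learner* if it uses only the values. It is *monotone* if $f\le g$ on $P$ implies $Af\le Ag$. Interpolation over any triangulation, extended by zero outside $H$, is monotone. So is every linear rule with nonnegative weights on the values. The worst-case errors are

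$$E(A,y)=\sup_{f\in F}|f(y)-Af(y)|,\qquad E_p(A,G)=\sup_{f\in F}\|f-Af\|_{L^p(G)}.$$

For the learner $f\mapsto f_D$ we write $E(D,y)$ and $E_p(D,G)$.

With $t_+=\max(t,0)$, define two profiles for $r\ge0$:

$$a(r)=(1-r^2)_+,\qquad b(r)=\begin{cases}\tfrac12-r^2,& r\le\tfrac12,\\[2pt] (1-r)_+^2,& r\ge\tfrac12.\end{cases}$$

The second is the quadratic Euler spline familiar from one-dimensional optimal recovery (see [Borodachov, 2022]). Since $(1-r)^2-(\frac12-r^2)=2(r-\frac12)^2$, we have

$$(\tfrac12-r^2)_+\le b(r)\le(1-r)_+^2. \tag{EQ 1}$$

On $(0,1)$ both $a/b$ and $a'/b'$ are nondecreasing. Indeed, they equal $1+1/(1-2r^2)$ and $1$ for $r\le\frac12$, and $(1+r)/(1-r)$ and $r/(1-r)$ for $r\ge\frac12$.

The *cap* and the *bump* of a ball $B(c,R)$ are

$$u(x)=R^2a(|x-c|/R)=(R^2-|x-c|^2)_+,\qquad v(x)=R^2b(|x-c|/R).$$

Our constant is the ratio of their $L^p$ norms:

$$K_{k,p}=\left(\frac{\int_0^1a(r)^p\,r^{k-1}\,dr}{\int_0^1b(r)^p\,r^{k-1}\,dr}\right)^{1/p},\qquad K_{k,\infty}=2. \tag{EQ 2}$$

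In the plane, for example, $K_{2,1}=24/7$ and $K_{2,2}=\sqrt{160/21}$. In general,

$$2\le K_{k,p}\le K_{k,1}=\frac{k+1}{1-2^{-k-1}}<k+2. \tag{EQ 3}$$

The lower bound follows from $a\ge2b$. For $p=1$ the two integrals are $\frac{2}{k(k+2)}$ and $\frac{2(1-2^{-k-1})}{k(k+1)(k+2)}$. For the middle inequality put $g=a/K_{k,1}$. Then $g-b$ changes sign once, from negative to positive, at some $r_0$. Since $g$ is decreasing,

$$g^p-b^p\le p\,g^{p-1}(g-b)\le p\,g(r_0)^{p-1}(g-b).$$

The right side integrates to zero against $r^{k-1}dr$, which gives $K_{k,p}\le K_{k,1}$.

## The Delaunay Triangulation against All Learners

**Theorem 1.** Let $k\ge1$ and $1\le p\le\infty$.

(a) For every sample set, every monotone learner $M$ and every $y\in H$, we have $E(D,y)\le E(M,y)$.

(b) For every sample set, every convex body $G$ and every learner $A$,

$$E_p(D,G_D)\le K_{k,p}\,E_p(A,G). \tag{EQ 4}$$

In particular, if $P$ is enclosing, then $E_p(D,H)\le K_{k,p}\,E_p(A,H)$.

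(c) The constant is best possible. For every $K'<K_{k,p}$ there are an enclosing sample set and a value learner $A$ such that $E_p(M,H)>K'E_p(A,H)$ for every monotone learner $M$. The set may be chosen so that any $k+1$ of its points are affinely independent.

Part (a) is an elementary extension of Omohundro's theorem. The substance lies in (b) and (c). For enclosing sample sets, they identify $K_{k,p}$ as the exact worst-case cost of restricting oneself to triangulations, or to monotone learners.

The first lemma is classical [Omohundro, 1989; Waldron, 1998].

**Lemma 1.** If $y$ lies in a simplex of $D$ with ball $B(c,R)$, then $E(D,y)$ equals $e(y):=R^2-|y-c|^2$. Moreover $e(y)\ge d(y)^2$, and $e(y)\ge R'^2-|y-c'|^2$ for every empty ball $B(c',R')$.

*Proof.* Write $y=\sum\omega_is_i$ as a convex combination of the vertices. For every $z$,

$$\sum\omega_i|s_i-y|^2=\sum\omega_i|s_i-z|^2-|y-z|^2. \tag{EQ 5}$$

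Taking $z=c$ shows that the left side is $e(y)$, so $e(y)\ge d(y)^2$. Taking $z=c'$ gives the other inequality. For $f\in F$ we have $|f(s_i)-f(y)-\nabla f(y)\cdot(s_i-y)|\le|s_i-y|^2$. Averaging gives $|f_D(y)-f(y)|\le e(y)$, with equality for $f(x)=|x|^2$. Q.E.D.

**Lemma 2.** Let $B(c,R)$ be empty, let $q(x)=R^2-|x-c|^2$, and let $M$ be monotone. At every point,

$$|q-Mq|+|(-q)-M(-q)|\ge2q.$$

*Proof.* Both $q$ and $-q$ lie in $F$, and $q\le0\le-q$ on $P$. Hence $Mq\le M(-q)$, so $(q-Mq)+(M(-q)+q)\ge2q$. Q.E.D.

To bound the error of an arbitrary learner from below, we need one function with zero data that is large in all the holes at once. The construction below is a special case of those in [Wells, 1973] and [Azagra, Le Gruyer and Mudarra, 2018].

**Lemma 3.** There is a function $w\in F$ with $0\le w\le d^2$ that is at least as large as the bump of every empty ball. Every learner satisfies $E(A,y)\ge w(y)$ and $E_p(A,G)\ge\|w\|_{L^p(G)}$.

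*Proof.* For finitely supported probability weights $\omega$ on $P$, put $\bar s=\sum\omega_ss$. Define

$$h(x)=\inf_\omega\Big(2|x-\bar s/2|^2+\tfrac12\sum\omega_s|s|^2\Big),\qquad w(x)=h(x)-|x|^2.$$

We use the identity $|x|^2+|x-s|^2=2|x-s/2|^2+|s|^2/2$. Choosing $\omega$ to be a point mass shows that $w\le d^2$.

Suppose $f\in F$ and $f\le d^2$. Given $x$ and $\omega$, the points $x_s=x+(s-\bar s)/2$ have weighted mean $x$. By convexity of $f+|x|^2$,

$$f(x)+|x|^2\le\sum\omega_s\big(|x_s-s|^2+|x_s|^2\big)=2|x-\bar s/2|^2+\tfrac12\sum\omega_s|s|^2.$$

Thus $f\le w$. In particular $w\ge0$.

The function $h$ is convex, because it is the infimum over $\omega$ of a jointly convex function of $(x,\omega)$. Also $h-2|x|^2$ is concave, because it is an infimum of affine functions. So $w\in F$, and $w$ is the largest member of $F$ below $d^2$.

A bump $v$ is continuously differentiable. Away from two spheres, its Hessian has eigenvalues among $b''(r)$ and $b'(r)/r$, which lie in $[-2,2]$. Hence $v\in F$. If its ball is empty, (EQ 1) gives $v\le(R-|x-c|)_+^2\le d^2$, and so $v\le w$.

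Finally, $0\le w\le d^2$ forces $w$ and $\nabla w$ to vanish on $P$. A learner therefore returns the same function $g$ for $w$ and $-w$. Both error bounds follow from $2w\le|w-g|+|-w-g|$. Q.E.D.

It remains to compare a maximum of caps with a maximum of bumps. We begin with two balls.

**Lemma 4.** Let $u$ and $v$ be the cap and bump of a ball $B(c,R)$ with $R\ge1$. Let $|z|\le1$ and $0<\theta<1$. If $u(\theta z)\le a(\theta)$, then $v(\tau z)\le b(\tau)$ for all $\tau\in[\theta/2,\theta]$.

*Proof.* The hypothesis gives

$$|\theta z-c|^2\ge R^2-1+\theta^2\ge(R-1+\theta)^2,$$

where the last two expressions differ by $2(R-1)(1-\theta)$. By the triangle inequality,

$$|tz-c|\ge R-1+t\qquad(0\le t\le\theta). \tag{EQ 6}$$

Put $r=|\tau z-c|$. If $\tau\ge\frac12$, then (EQ 1) and (EQ 6) give $v(\tau z)\le(R-r)_+^2\le(1-\tau)^2=b(\tau)$.

Now let $\tau<\frac12$, so that $b(\tau)=\frac12-\tau^2$. The function $\varphi(t)=|tz-c|^2-t^2$ is concave because $|z|\le1$. We have $\varphi(0)\ge(R-1)^2$ by (EQ 6), and $\varphi(\theta)\ge R^2-1$. Since $\tau/\theta\ge\frac12$ and $R^2-1\ge(R-1)^2$,

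$$r^2-\tau^2\ge\frac\tau\theta(R^2-1)+\Big(1-\frac\tau\theta\Big)(R-1)^2\ge R^2-R. \tag{EQ 7}$$

If $r\le R/2$, this gives

$$v(\tau z)=\tfrac12R^2-r^2\le\tfrac12-\tau^2-\tfrac12(R-1)^2\le b(\tau).$$

If $r>R/2$, put $m=R-r<R/2$, so that $v(\tau z)=m_+^2$. When $m\le\frac12$ this is at most $\frac14\le b(\tau)$. When $m>\frac12$, (EQ 7) gives

$$m^2-\tau^2\ge R(2m-1)\ge2m(2m-1).$$

Therefore $m^2+\tau^2\le2m(1-m)\le\frac12$, as required. Q.E.D.

For $1\le p<\infty$, define positive measures on $(0,1)$ by

$$d\mu=-t^k\,(a^p)'(t)\,dt,\qquad d\nu=-t^k\,(b^p)'(t)\,dt.$$

**Lemma 5.** If $0\le\alpha<\beta\le1$, then $\mu(\alpha,\beta)\le K_{k,p}^p\,\nu(\alpha/2,\beta)$.

*Proof.* Write $K=K_{k,p}$. Integration by parts gives $\mu(0,1)=k\int_0^1a^pt^{k-1}dt$, and likewise for $\nu$. So $\mu$ and $K^p\nu$ have equal total mass. The density $d\nu/d\mu=(b/a)^{p-1}(b'/a')$ is nonincreasing. Hence

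$$\mu(0,\beta)\le K^p\nu(0,\beta). \tag{EQ 8}$$

Put $\gamma=2^{-p-k/2}$. By (EQ 1), $b(t)\ge\frac12a(\sqrt2\,t)$. A change of variable gives $\nu(0,1)\ge\gamma\,\mu(0,1)$, that is, $K^p\gamma\le1$. For $t\le\frac12$ we have exactly $b(t)=\frac12a(\sqrt2\,t)$, so

$$K^p\nu(0,\alpha/2)=K^p\gamma\,\mu(0,\alpha/\sqrt2)\le\mu(0,\alpha). \tag{EQ 9}$$

Combining (EQ 8) and (EQ 9) proves the lemma. Q.E.D.

**Lemma 6.** Let $u_i$ and $v_i$ be the caps and bumps of finitely many balls $B(c_i,R_i)$ whose centers lie in a convex body $G$. For $1\le p\le\infty$,

$$\big\|\max_iu_i\big\|_{L^p(G)}\le K_{k,p}\,\big\|\max_iv_i\big\|_{L^p(G)}. \tag{EQ 10}$$

*Proof.* Order the balls so that $R_1\ge R_2\ge\cdots$. For $p=\infty$ the two norms are $R_1^2$ and $R_1^2/2$. Assume now that $p<\infty$.

Split each set $\{\max_iu_i>\ell\}$ according to the first index $j$ with $u_j>\ell$. This gives $\int_G(\max_iu_i)^p=\sum_jI_j$, where

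$$I_j=\int_0^\infty\big|\{x\in G: u_j(x)>\ell,\ \ u_i(x)\le\ell\text{ for all }i<j\}\big|\;p\,\ell^{p-1}\,d\ell.$$

Define $J_j$ in the same way from the bumps. It suffices to prove $I_j\le K_{k,p}^pJ_j$ for each $j$.

Both quantities scale alike under dilation. We may therefore assume $c_j=0$ and $R_j=1$. Then $0\in G$, and $R_i\ge1$ for $i<j$.

For $0<t<1$, the sets $\{u_j>a(t)\}$ and $\{v_j>b(t)\}$ both equal $B(0,t)$. Substitute $\ell=a(\theta)$, $x=\theta z$ in $I_j$, and $\ell=b(\tau)$, $x=\tau z$ in $J_j$. Fubini's theorem gives

$$I_j=\int_{|z|<1}\mu(S_z)\,dz,\qquad J_j=\int_{|z|<1}\nu(T_z)\,dz,$$

where

$$S_z=\{\theta\in(0,1):\theta z\in G,\ \ u_i(\theta z)\le a(\theta)\text{ for all }i<j\},$$

$$T_z=\{\tau\in(0,1):\tau z\in G,\ \ v_i(\tau z)\le b(\tau)\text{ for all }i<j\}.$$

The condition $u_i(\theta z)\le a(\theta)$ says that the concave function $|\theta z-c_i|^2-\theta^2$ is at least $R_i^2-1$. As $G$ is convex, $S_z$ is an interval. If it is empty or a point, it contributes nothing.

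Otherwise let $\alpha<\beta$ be its endpoints. Every $\tau\in(\alpha/2,\beta)$ lies in $[\theta/2,\theta]$ for some $\theta\in S_z$. The point $\tau z$ lies between $0$ and $\theta z$, so it belongs to $G$. Lemma 4, applied to each earlier ball, now gives $\tau\in T_z$. Thus $T_z\supset(\alpha/2,\beta)$, and Lemma 5 yields $\mu(S_z)\le K_{k,p}^p\,\nu(T_z)$. Integrate over $z$. Q.E.D.

The last lemma constructs the extremal sample sets. Each has one round hole surrounded by samples dense enough to reveal the gradient.

**Lemma 7.** Fix $1<\rho\le2$. For $0<\delta<\rho-1$ there are enclosing sample sets $P_\delta$, with any $k+1$ points affinely independent, and value learners $A_\delta$, with the following properties. The unit ball $B(0,1)$ is empty. The hull $H_\delta$ contains this ball and lies in $\{|x|\le\rho\}$. For all $y\in H_\delta$,

$$E(A_\delta,y)\le b(|y|)+\varepsilon_\delta,$$

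where $\varepsilon_\delta\to0$ as $\delta\to0$.

*Proof.* Let $X$ be a finite $\delta/4$-dense subset of the sphere $|x|=\rho$. Let $Y$ be a finite $\delta$-dense subset of the shell $1\le|x|\le\rho-\delta$. Put $P_\delta=X\cup Y$. A generic choice gives the affine independence. In every direction some point of $X$ has component at least $\rho-\delta/4$, so $H_\delta\supset B(0,\rho-\delta/4)$.

Suppose $|c|\ge\rho-\delta/4$. The distance from $c$ to $X$ is at most $|c|-\rho+3\delta/4$, and its distance to $Y$ is at least $|c|-\rho+\delta$. A Delaunay simplex with circumcenter $c$ would therefore have all its vertices in $X$. But the circumcenter of such a simplex is $0$. Hence all circumcenters lie in $B(0,\rho-\delta/4)$, and $P_\delta$ is enclosing.

For $y\in H_\delta$, let $A_\delta f(y)$ be the midpoint of the infimum and supremum of $g(y)$ over all $g\in F$ that agree with $f$ on $P_\delta$. These extremes are finite by Lemma 1. They are semicontinuous in $y$, hence measurable. Outside $H_\delta$ set $A_\delta f=0$. Half the difference of two such functions $g$ lies in $F$ and vanishes on $P_\delta$, so

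$$E(A_\delta,y)\le\sup\{f(y):f\in F,\ f=0\text{ on }P_\delta\}.$$

If the claimed bound fails, there are $\varepsilon>0$, $\delta_n\to0$, points $y_n\in H_{\delta_n}$, and functions $f_n\in F$ vanishing on $P_{\delta_n}$, such that $f_n(y_n)\ge b(|y_n|)+\varepsilon$. Lemma 1 and (EQ 5) with $z=0$ give $|f_n|\le\rho^2$ on the unit ball. So $f_n(0)$ and $\nabla f_n(0)$ are bounded. Along a subsequence, $f_n$ converges locally uniformly to some $f\in F$, and $y_n\to y$ with $|y|\le\rho$ and $f(y)>b(|y|)$.

The function $f$ vanishes on the shell $1\le|x|\le\rho$, and hence so does its gradient. In particular $|y|<1$. Let $g(t)$, $-1\le t\le1$, be the restriction of $f$ to a diameter through $y$. Since $g=g'=0$ at $\pm1$, we have $g(t)\le(1-|t|)^2$. The convex function $g(t)+t^2$ is then at most $\frac12$ at $t=\pm\frac12$, and so also between these points. Thus $g(t)\le b(|t|)$ throughout, a contradiction. Q.E.D.

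*Proof of Theorem 1.* For (a), apply Lemma 2 to the ball of a Delaunay simplex containing $y$. One of the functions $\pm q$ causes an error of at least $q(y)=E(D,y)$.

For (b), we may assume $G_D$ is nonempty. Take the Delaunay balls centered in $G$. Lemmas 1, 6 and 3 give

$$E_p(D,G_D)\le\|e\|_{L^p(G_D)}\le\big\|\max_iu_i\big\|_{L^p(G)}\le K_{k,p}\|w\|_{L^p(G)}\le K_{k,p}E_p(A,G). \tag{EQ 11}$$

For (c), use the sets of Lemma 7, and let $u$ and $v$ be the cap and bump of the unit ball. By Lemma 2 and the triangle inequality, every monotone learner has $E_p(M,H_\delta)\ge\|u\|_p$. By Lemma 7, $\limsup_{\delta\to0}E_p(A_\delta,H_\delta)\le\|v\|_p$. The ratio of these norms is $K_{k,p}$. Q.E.D.

**The boundary condition.** For general sample sets, no constant compares $E_p(D,H)$ with $E_p(A,H)$. In the plane, take the points $(\pm1,0)$ together with an $\eta$-dense finite subset of $[-1,1]\times[\delta,1]$ that includes the corners. The disk on which

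$$q(x)=1-x_1^2-x_2^2-(\delta^{-1}-\delta)x_2$$

is positive is empty, and $q\ge\frac12$ for $|x_1|\le\frac12$, $0\le x_2\le\delta/4$. By Lemma 2, every monotone learner has $L^p$ error at least $\frac12(\delta/4)^{1/p}$.

Now let $\eta\to0$ and argue as in Lemma 7. Limits of functions in $F$ with zero data vanish, with their gradients, on the upper rectangle. They are therefore bounded by $\delta^2$ on the remaining strip. The midpoint learner thus has error at most $\delta^2(2\delta)^{1/p}+o(1)$. The ratio of the two bounds tends to at least $1/(16\delta^2)$, which is unbounded.

**Periodic samples.** On a flat torus the inequality $E_p(D,\cdot)\le K_{k,p}E_p(A,\cdot)$ holds over the whole torus for every nonempty finite sample set. To see this, lift the samples and the triangulation periodically to $\mathbb{R}^k$. Lemmas 1 and 3 apply unchanged, and $w$ is periodic because it is the largest member of $F$ below $d^2$. The circumradii are bounded by some $R_0$. If $G$ is a cube of side $L$, then $G_D$ contains the concentric cube of side $L-2R_0$. Divide $\|e\|_{L^p(G_D)}\le K_{k,p}\|w\|_{L^p(G)}$ by $L^{k/p}$ and let $L\to\infty$.

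**Smooth functions.** Theorem 1 is unchanged if the class is restricted to smooth functions with a strict second-derivative bound. The lower bounds use only $\pm q$ and $\pm w$. Replace $q$ by $(1-\varepsilon)q$. For $w$, mollify it, restore its finitely many zero values and gradients with a smooth correction of small $C^2$ norm, and multiply by a factor slightly less than 1.

**Distance to the samples.** For enclosing $P$, (EQ 11) and $w\le d^2\le e$ show that the least error of a value learner lies between $K_{k,p}^{-1}\|d^2\|_{L^p(H)}$ and $K_{k,p}\|d^2\|_{L^p(H)}$. For this class and these sample sets, the characterization of Krieg and Sonnleitner therefore holds with constants less than $k+2$.

## Fraction of Points with a Given Error Ratio

Near the rim of the hole in Lemma 7, the ratio of the pointwise errors becomes arbitrarily large. So part (a) of Theorem 1 cannot extend to all learners at all points, even with a constant factor. It does extend at most points.

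**Theorem 2.** Let $\lambda\ge3$ and $\theta=(\lambda-1)/(\lambda+1)$. For every sample set and every convex body $G$ there is a set $Z\subset G$ with

$$|Z|\le k(1-\theta^2)\,|G|<\frac{4k}{\lambda}\,|G| \tag{EQ 12}$$

such that $E(D,y)\le\lambda E(A,y)$ for every learner $A$ and every $y\in G_D\setminus Z$. If $P$ is enclosing, one may take $G=G_D=H$.

Conversely, for every $\varepsilon>0$ there are an enclosing sample set and a value learner $A$ for which $E(D,y)>\lambda E(A,y)$ on a fraction at least $1-\theta^k-\varepsilon$ of $H$.

For fixed $k$ and large $\lambda$, the two fractions are asymptotic to $4k/\lambda$ and $2k/\lambda$. We have not closed this factor of two.

*Proof.* We may assume $G_D$ is nonempty. Let $B(c_i,R_i)$ be the distinct Delaunay balls centered in $G$. Their centers are distinct, because $R_i=d(c_i)$. Put $q_i(x)=R_i^2-|x-c_i|^2$ and

$$Q_i=\{x\in G:q_i(x)\ge q_j(x)\text{ for all }j\},\qquad Z=\bigcup_i\{x\in Q_i:\theta R_i<|x-c_i|\le R_i\}.$$

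The cells $Q_i$ are convex, cover $G$, and have disjoint interiors.

Let $y\in G_D\setminus Z$ lie in a simplex with ball $B(c_i,R_i)$. Then $y\in Q_i$ by Lemma 1, so $|y-c_i|\le\theta R_i$. Since $\theta\ge\frac12$, we have $a/b\le(1+\theta)/(1-\theta)=\lambda$ on $[0,\theta]$. By Lemma 3,

$$E(D,y)=u_i(y)\le\lambda v_i(y)\le\lambda E(A,y).$$

To bound $|Z|$ we sum fluxes over the cells, in the spirit of the treatment of unions of balls in [Csikós, 1998]. Put $T=\theta/\sqrt{1-\theta^2}$. Let $V_i(x)$ be the nearest point to $x-c_i$ in the closed ball of radius $T\sqrt{u_i(x)}$ about the origin. Write $r=|x-c_i|$.

For $r<\theta R_i$ we have $V_i=x-c_i$, with divergence $k$. For $r>R_i$ we have $V_i=0$. In between, $V_i$ is radial with length $T\sqrt{R_i^2-r^2}\le r$, so

$$\operatorname{div}V_i=(k-1)\frac{T\sqrt{R_i^2-r^2}}{r}-\frac{Tr}{\sqrt{R_i^2-r^2}}\le k-1-T^2=k-\frac1{1-\theta^2}.$$

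Consequently,

$$\sum_i\int_{Q_i}\operatorname{div}V_i\le k|G|-\frac{|Z|}{1-\theta^2}. \tag{EQ 13}$$

Each $V_i$ is continuous and has integrable weak derivatives, so the divergence theorem applies on each cell with nonempty interior. On $\partial G$ the outward flux is nonnegative, because $V_i$ is a nonnegative multiple of $x-c_i$ and $c_i\in G$.

On a wall between $Q_i$ and $Q_j$, the outward normal of $Q_i$ is $(c_j-c_i)/|c_j-c_i|$. There $u_i=u_j$, so $V_i$ and $V_j$ are the projections of $x-c_i$ and $x-c_j$ onto the same ball. Projection onto a convex set is a monotone map, which means here that

$$(V_i-V_j)\cdot(c_j-c_i)\ge0.$$

Thus the two fluxes through each wall have a nonnegative sum. The left side of (EQ 13) is therefore nonnegative, and (EQ 12) follows from $1-\theta^2=4\lambda/(\lambda+1)^2$.

For the converse, use Lemma 7. In the unit ball, $E(D,y)\ge a(|y|)$ by Lemma 1, while $E(A_\delta,y)\le b(|y|)+\varepsilon_\delta$. Since $a(r)>\lambda b(r)$ exactly when $\theta<r<1$, the set where $a(|y|)>\lambda(b(|y|)+\varepsilon_\delta)$ has volume tending to $(1-\theta^k)|B(0,1)|$. Also $|H_\delta|\le\rho^k|B(0,1)|$. Choose $\rho$ close to 1 and then $\delta$ small. Q.E.D.
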